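# The Sample Complexity of MARS-Constrained Fine-Tuning of Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the capacity of a network whose $j$th layer may move a distance $D_j$ from its pre-trained weights in the maximum absolute row sum (MARS) norm. The bound of Gouk, Hospedales and Pontil for this class multiplies the MARS norms of the layers, each of order $\sqrt n$ in a dense network of width $n$. We show that the right quantity is $\Gamma^2$, the largest product of the numbers $nD_j^2$ over a set of hidden layers *no two of which are adjacent*. Around Gaussian weights of any fixed depth, the class shatters $\min\{\Gamma^2,n^2\}$ points with unit margin, up to logarithmic factors, for ReLU, Swish, GELU and softplus. For the three smooth activations, a matching upper bound holds around every spectrally bounded network, on inputs where its activations are bounded. For ReLU we match the lower bound on typical inputs when $\Gamma\le n^{1/8-\epsilon}$ or $\Gamma\ge n$. Capacity therefore depends on how the tuned layers are arranged, and from six layers on, a radius tending to zero already gives the capacity of the full parameter count.

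## 1 Introduction

A common way to regularise fine-tuning is to keep the weights close to their pre-trained values. Gouk et al. (2021) proposed measuring this distance in the MARS norm, $\|W\|_\infty=\max_k\sum_{k'}|W_{kk'}|$. They proved that if $L$ layers have norms at most $B_j$ and move by at most $D_j$, then the generalisation gap on $m$ examples is of order

$$\frac1{\sqrt m}\sum_{j=1}^L\frac{D_j}{B_j}\prod_{j=1}^L B_j, \tag{1}$$

suppressing a logarithm and factors that depend on the depth, the loss and the input scale. The number of weights does not appear, and this motivates their fine-tuning algorithm.

The product of norms cannot be removed in general, as a network with one unit per layer shows. Networks that are fine-tuned in practice look very different from that example. A dense layer of width $n$ with the usual scaling has spectral norm of order one and MARS norm of order $\sqrt n$, so (1) asks for $D^2n^{L-1}$ examples at a common radius $D$. One might hope that this is an artefact of the proof, and that spectral norms can replace the $B_j$ when the pre-trained network is well conditioned. This paper asks how much of the product is really present around such a network.

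The answer is roughly its square root, and the reason is a mismatch between two norms. A change of MARS norm $D$ can copy one unit to all $n$ units of the next layer, turning a signal of size $1$ into one of Euclidean length $D\sqrt n$. A second such change gains nothing from this, because the new signal is small in every coordinate. A dense pre-trained layer, however, can collect the signal back into a single unit, after which it can be copied again. Each gain of $D\sqrt n$ thus takes two layers.

We prove that this mechanism determines the sample complexity. Our lower bound holds at typical Gaussian weights, for all choices of the radii at once. Our upper bounds show that no other use of the MARS budget does substantially better.

## 2 Related Work

Bartlett et al. (2017), Neyshabur et al. (2018) and Long and Sedghi (2020) bound generalisation by a distance from initialisation together with the spectral norms of the trained layers. Li and Zhang (2021) give a PAC-Bayesian bound for fine-tuning, and Wei and Ma (2019) use Jacobian norms of the trained network. Golowich et al. (2018) and, recently, Shamir (2026) give size-independent bounds for norm balls centred at zero. For one hidden layer, Daniely and Granot (2024) and Lei and Xie (2026) obtain sharper initialisation-dependent bounds.

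The closest work is that of Daniely and Granot (2019). For smooth activations, they prove that $\tilde O(nR^2)$ examples suffice within Frobenius distance $R$ and spectral distance $O(1)$ of a spectrally bounded network, and that this is optimal. A MARS ball meets their spectral condition only when $D=O(n^{-1/2})$. We use their method of unbiased random descriptions, including their treatment of the activation. Our addition is to give each unit its own precision, chosen from the fine-tuned weights above it. Sampling guided by the next layer also appears, in a different form, in Shamir (2026).

Other lower bounds concern balls centred at zero (Bartlett et al., 2017; Golowich et al., 2018; Vardi et al., 2022), one hidden layer (Neyshabur et al., 2019), or a specially built initialisation and nonlinearity (Magen and Shamir, 2023). Our construction stores labels with a Hebbian rule of the kind used for memorisation by Daniely (2020); see Bombari et al. (2022) for deep networks. It also adapts the Gaussian conditioning argument of Arora et al. (2019) and Yang (2020), and the counting of activation changes of Allen-Zhu et al. (2019).

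In contrast to these works, we find the capacity of a MARS ball around a dense deep network as a function of all its radii. To our knowledge, neither the lower bound nor the role of adjacency has appeared before.

## 3 Capacity of a MARS Ball

We consider networks with $h_0=x\in\mathbb R^n$, $z_j=W_jh_{j-1}$, $h_j=\varphi(z_j)$ and output $f(x)=z_L$. The matrices $W_1,\dots,W_{L-1}$ are $n\times n$, and $W_L$ is a row. A superscript $0$ refers to the pre-trained network, and $U_j=W_j-W_j^0$. For radii $D_j\in[0,1]$, define

$$\mathcal H=\{f:\|U_j\|_\infty\le D_j\text{ for all }j\}.$$

This is the class of Gouk et al. with $B_j=\|W_j^0\|_\infty+D_j$. For a $\rho$-Lipschitz loss with values in $[0,1]$, let $G$ be the supremum over $\mathcal H$ of expected loss minus empirical loss on $m$ examples. Put $g_j=D_j\sqrt n$ and

$$\Gamma=\max\Big\{\prod_{j\in I}g_j:\ I\subseteq\{1,\dots,L-1\}\text{ contains no two consecutive layers}\Big\},$$

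where the empty product is $1$.

The activation is $\lambda$-Lipschitz, with $\lambda\ge1$ and $\varphi(0)=0$. It is a *rectifier* if $\varphi(z)=z/2+e(z)$, where $e$ is even and strictly increasing on $[0,\infty)$, and the right derivative $\varphi'$ has bounded variation. It is *smooth* if $|\varphi^{(d)}|\le d!\,\lambda^d$ for all $d\ge1$. ReLU, Swish, GELU and softplus (shifted to vanish at zero) are rectifiers. The last three are smooth, since their derivatives are bounded and holomorphic on a strip.

The depth $L\ge2$, the activation and a spectral bound $S\ge1$ are fixed. Positive constants $c,C$ depend only on these and may change from line to line. Throughout, $n\ge3$ and $K=\log n$. By *Gaussian weights* we mean that all entries of all $W_j^0$ are independent $N(0,2/n)$ variables.

Write $\Phi_q=\operatorname{diag}\varphi'(z_q^0)$. For $q<p$, the pre-trained Jacobians of $z_p$ with respect to $h_q$ and $z_q$ are

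$$Y_{p,q}=W_p^0\Phi_{p-1}W^0_{p-1}\cdots\Phi_{q+1}W_{q+1}^0,\qquad J_{p,q}=Y_{p,q}\Phi_q,$$

and $J_{p,p}$ is the identity. An input is *regular* if:

- **(R1)** the output $f^0$ and all coordinates of $h_0^0,\dots,h^0_{L-1}$ have magnitude at most $K$;
- **(R2)** all entries of $Y_{p,q}$, for $1\le q<p\le L$, have magnitude at most $K/\sqrt n$;
- **(R3)** for $1\le q<L$, every interval of length $1/n$ contains at most $K$ coordinates of $z_q^0$.

For Gaussian weights, a fixed input of the usual scale is regular with overwhelming probability (Lemma 2). Our main result is the following lower bound.

**Theorem 1.** *Let $\varphi$ be a rectifier. With probability tending to one as $n\to\infty$, Gaussian weights have the following property. For all radii, there are*

$$N=\Big\lfloor\frac{\min\{\Gamma^2,n^2\}}{\log^{60L}n}\Big\rfloor$$

*regular inputs $x_i$ such that, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal H$ satisfies $\sigma_if(x_i)\ge1$ for all $i$.*

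*Consequently, for every learning algorithm and every $m$, there is a distribution on these inputs under which the algorithm's expected classification error exceeds the least ramp loss in $\mathcal H$ by at least $c\min\{1,\sqrt{N/m}\}$. For the ramp loss, $\mathbb E\,G$ is also at least this large under some such distribution.*

The distribution may depend on the pre-trained weights, as it may in (1). The matching upper bound needs no randomness in the weights.

**Theorem 2.** *Let $\varphi$ be smooth and $\|W_j^0\|_2\le S$ for all $j$. Suppose that $\|h_j^0(x)\|_\infty\le A$ almost surely for $0\le j<L$, where $A\ge1$. With probability at least $1-\delta$,*

$$G\le \frac{C(1+\rho)\min\{A\Gamma,n\}\log^L(2nmA)}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*With $n$ in place of the minimum, smoothness is not needed.*

Regular inputs have $A=\log n$. For smooth rectifiers and Gaussian weights, the number of examples needed for a small constant gap on regular inputs is therefore $\min\{\Gamma^2,n^2\}$, up to logarithmic factors. On the whole cube $[-1,1]^n$ one can take $A=C\sqrt n$, which costs a single factor of $n$ at any depth. The next result covers ReLU.

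**Theorem 3.** *Let $\varphi$ be a rectifier, let $\|W_j^0\|_2\le S$ for all $j$, and suppose that the input is almost surely regular. With probability at least $1-\delta$,*

$$G\le C\rho\log^{L+4}n\,\Big(\frac{\Gamma}{\sqrt m}+\frac{\Gamma^{4/3}}{n^{1/6}}\Big)+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

The term that does not decay with $m$ vanishes as $n\to\infty$ when $\Gamma\le n^{1/8-\epsilon}$. The sample complexity for ReLU is thus determined in this range, and also for $\Gamma\ge n$. We do not have a matching ReLU upper bound in between.

Three consequences follow, each up to logarithmic factors and with this proviso for ReLU.

(i) With a common radius $D\ge n^{-1/2}$, the sample complexity is $\min\{(nD^2)^{\lfloor L/2\rfloor},n^2\}$. The $B_j$ in (1) therefore cannot be replaced by pre-trained spectral norms.

(ii) Radius $n^{-1/2}$, the size of one typical weight, gives polylogarithmic sample complexity. Radius $n^{-1/2+1/\lfloor L/2\rfloor}$, for $L\ge4$, already gives $n^2$, the order of the number of parameters. In a deep network, the transition between these extremes is confined to a narrow range of exponents.

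(iii) Below the cap $n^2$, tuning $k$ consecutive hidden layers at radius $D\ge n^{-1/2}$ costs $(nD^2)^{\lceil k/2\rceil}$ examples, while tuning $k$ non-adjacent ones costs $(nD^2)^k$. Bound (1) does not distinguish the two cases.

## 4 Fine-Tuning to Arbitrary Labels

This section outlines the construction behind Theorem 1, which is analysed in Appendix A. Only non-adjacent layers $j_1<\dots<j_r$ are changed. The first stores the labels, and the others amplify them.

### 4.1 Storing the Labels

Layer $j_1$ receives a multiple of $\sum_i\sigma_ia_ib_i^\top$. Here $b_i$ is the centred input to that layer on example $i$, and $a_i$ is a centred direction correlated with the gradient of a later unit. With $M$ examples, the MARS budget allows that unit to move by about $\sigma_ig_{j_1}/\sqrt M$ on example $i$. Interference from the other examples is smaller by a factor of about $\sqrt M/n$, so nearly $n^2$ labels can be stored.

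### 4.2 Amplifying the Margin

Each later layer $j_t$ receives a rank-one change that copies the signal to all of its units. The signs are chosen so that the frozen layers above collect it again, multiplied by about $g_{j_t}$.

Copying a single unit would also amplify its pre-trained value, which would swamp the signal. We instead copy the difference of two units, and use only inputs on which those units nearly agree. The network then stays close to its linearisation at every stage. The final margin is about $\Gamma/\sqrt M$, which permits $M\approx\Gamma^2$.

## 5 Conclusion

Around a dense, well-conditioned network, the capacity of a MARS ball is governed by a product over non-adjacent layers. This improves the bound of Gouk et al. by roughly a square root in its growth with depth, and Theorem 1 shows that only logarithmic improvements remain. Our results concern scalar outputs and fixed depth, and the logarithmic factors grow with the depth. The lower bound is proved for Gaussian weights, although it applies to any pre-trained network with the properties in Lemma 4. The ReLU case with $n^{1/8}\le\Gamma<n$ remains open.

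## A Proof of Theorem 1

Throughout this appendix, $\varphi$ is a rectifier. We use Gaussian concentration: a $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\kappa^2}$.

The first lemma is deterministic. It linearises the network under two kinds of disturbance, one small in every coordinate and one small in Euclidean norm.

**Lemma 1.** *Let $x$ be regular and $\|W_q^0\|_2\le S$ for all $q$. Consider the forward pass $z_q=W_q^0h_{q-1}+\xi_q+\zeta_q$, and put $u_q=\sum_{j\le q}J_{q,j}\xi_j$. If $\|u_q\|_\infty\le\tau$ and $\|\zeta_q\|_2\le R$ for all $q<p$, then*

$$\Big\|z_p-z_p^0-u_p-\sum_{q\le p}J_{p,q}\zeta_q\Big\|_\infty\le CK^2\big(\sqrt n\,\tau^2+R^{4/3}n^{-1/6}+n^{-3/2}\big).$$

*Proof.* Let $\Delta_q=z_q-z_q^0$ and $\operatorname{rem}_q(\Delta)=\varphi(z_q^0+\Delta)-\varphi(z_q^0)-\Phi_q\Delta$. Unrolling the forward pass shows that the vector to be bounded equals $\sum_{q<p}Y_{p,q}\operatorname{rem}_q(\Delta_q)$. Put

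$$\theta=\tau+1/n+R^{2/3}n^{-1/3}.$$

By (R2), it suffices to show that $\|\operatorname{rem}_q(\Delta_q)\|_1\le CKn\theta^2$ for $q<p$.

Let $\nu$ be the total variation measure of $\varphi'$, which is finite. Integrating $\varphi'$ gives

$$|\operatorname{rem}_q(\Delta)_k|\le\int\big(|\Delta_k|-|z^0_{q,k}-b|\big)_+\,\nu(db). \tag{2}$$

By (R3), at most $5Kn\theta$ coordinates of $z_q^0$ lie within $2\theta$ of any $b$. Minkowski's inequality therefore gives $\|\operatorname{rem}_q(u_q)\|_2\le C\sqrt{Kn\theta^3}$.

The difference $v_q=\Delta_q-u_q$ satisfies $v_1=\zeta_1$ and

$$v_{q+1}=W_{q+1}^0\big[\varphi(z_q^0+u_q+v_q)-\varphi(z_q^0+u_q)+\operatorname{rem}_q(u_q)\big]+\zeta_{q+1}.$$

Since $R\le\sqrt{n\theta^3}$, induction gives $\|v_q\|_2\le C\sqrt{Kn\theta^3}$ for $q<p$.

Now fix $b$ and sum the integrand of (2) over $k$, with $\Delta=u_q+v_q$. Coordinates within $2\theta$ of $b$ contribute at most $5Kn\theta^2+\sqrt{5Kn\theta}\,\|v_q\|_2$. Every other coordinate contributes at most $(|v_{q,k}|-\theta)_+\le v_{q,k}^2/\theta$. Both totals are at most $CKn\theta^2$. ∎

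The next three lemmas collect the properties of Gaussian weights that we need. Their spectral norms are at most $3$ except with probability $e^{-cn}$.

**Lemma 2.** *Fix $x$ with $\|x\|_\infty\le K$ and with $\|x\|_2^2/n$ between two positive constants. For Gaussian weights, $x$ is regular with probability $1-n^{-\omega(1)}$.*

*Proof.* Given the earlier layers, the coordinates of $z_q^0$ are independent $N(0,2\|h_{q-1}^0\|_2^2/n)$ variables. Since $\varphi$ is Lipschitz and $\varphi(z)\ge z/2$ for $z\ge0$, induction shows that these variances lie between two positive constants, except with exponentially small probability. Gaussian tails give (R1).

Each entry of $Y_{p,q}$ is the inner product of a row of $W_p^0$ with an independent vector, whose norm is at most $C$ when the lower spectral norms are at most $3$. This gives (R2).

For (R3), divide the line into cells of length $1/n$. Some cell contains $t=\lceil K/2\rceil$ coordinates with probability at most $\binom nt(C/n)^{t-1}=n^{-\omega(1)}$. Every interval of length $1/n$ meets at most two cells. ∎

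Let $x,x'$ be independent standard Gaussian inputs. A bar denotes the average over $x$ with the weights fixed, and $b_q(x)=h_q^0(x)-\bar h_q^0$. For $1\le j<p\le L$ and a unit $k$ of layer $p$, write $y_j(x)=Y_{p,j}(x)^\top e_k$ and define

$$s=\sqrt n\,\Phi_j(x')y_j(x'),\qquad a(x)=\sqrt n\,y_j(x')\odot\big(z_j^0(x)-\bar z_j^0\big), \tag{3}$$

where $\odot$ is the coordinatewise product.

**Lemma 3.** *The following limits hold in probability, jointly over the weights, $x$ and $x'$.*

*(a) For $0\le q<L$, the quantity $n^{-1}\langle b_q(x),h_q^0(x)\rangle$ tends to a positive constant.*

*(b) For $v=s$ and for $v=a(x)$, coordinate $k$ of $n^{-1/2}J_{p,j}(x)v$ tends to a positive constant, and the largest magnitude of its other coordinates tends to zero.*

*Proof.* We first treat the forward pass. Given the earlier layers, the pairs $(z^0_{q,k}(x),z^0_{q,k}(x'))$ are independent centred Gaussian pairs. By the law of large numbers and induction on $q$, their covariance tends to that of a pair $(Z,Z')$ with equal positive variances and correlation $\varrho\in[0,1)$.

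To see that the correlation stays in this range, note that it is zero in the first layer. When $\varrho\ge0$, the variables $Z,Z'$ are conditionally independent and identically distributed, so $\mathbb E\psi(Z)\psi(Z')\ge(\mathbb E\psi(Z))^2$ for square-integrable $\psi$. When $\varrho<1$, we have $\varphi(Z)\ne\varphi(Z')$ with positive probability.

The empirical averages used below have bounded second moments. They therefore converge in $L^1$, and we may average them over $x'$. For $q\ge1$, this gives

$$n^{-1}\langle b_q(x),h_q^0(x)\rangle\to\mathbb E\varphi(Z)^2-\mathbb E\varphi(Z)\varphi(Z')>0.$$

For $q=0$ the limit is $1$, so (a) holds. In the same way,

$$\begin{aligned}n^{-1}\operatorname{tr}\Phi_q(x)\Phi_q(x')&\to\mathbb E\varphi'(Z)\varphi'(Z')\ge\tfrac14,\\ n^{-1}\langle\varphi'(z_q^0(x)),\,z_q^0(x)-\bar z_q^0\rangle&\to(1-\varrho)\,\mathbb E[Ze'(Z)]>0.\end{aligned} \tag{4}$$

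We now treat the backward pass. Let $\Lambda$ be a diagonal matrix determined by $x,x'$ and the first $q$ layers, where $q<p$. Suppose that $\|\Lambda\|_2\le CK$ with probability tending to one, and that $n^{-1}\operatorname{tr}\Lambda$ tends to a positive constant. We claim that $y_q(x)^\top\Lambda y_q(x')$ tends to a positive constant.

For $q=p-1$, both vectors equal row $k$ of $W_p^0$, and the claim follows from Chebyshev's inequality. For smaller $q$, write $y_q(x)=W_{q+1}^{0\top}w(x)$ with $w(x)=\Phi_{q+1}(x)y_{q+1}(x)$. By downward induction and (4), $\langle w(x),w(x')\rangle$ tends to a positive constant.

Let $\Pi$ project onto the span of $h_q^0(x)$ and $h_q^0(x')$. The vectors $w(x),w(x')$ depend on $W_{q+1}^0$ only through $W_{q+1}^0\Pi$. Take an independent copy $W'$ of $W^0_{q+1}$ and put $\tilde W=W_{q+1}^0(I-\Pi)+W'\Pi$. This matrix has the law of $W'$ and is independent of $(w(x),w(x'),\Lambda)$. Moreover,

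$$y_q(x)-\tilde W^\top w(x)=\Pi y_q(x)-\Pi W'^\top w(x).$$

Both terms on the right have expected squared norm $O(1/n)$, because $\Pi$ has rank at most two. For the first term, we use that $y_q(x)$ is the image of row $k$ of $W_p^0$ under a matrix independent of that row, as is $\Pi$. The same holds for $x'$.

We may therefore replace $y_q(x)^\top\Lambda y_q(x')$ by $w(x)^\top\tilde W\Lambda\tilde W^\top w(x')$. With probability tending to one, this has conditional variance $O(K^2/n)$. Its conditional mean is $\frac2n\operatorname{tr}\Lambda\,\langle w(x),w(x')\rangle$, which proves the claim.

Gaussian concentration gives $\|z_j^0(x)-\bar z_j^0\|_\infty\le K$ with probability tending to one. Apply the claim with $\Lambda=\Phi_j(x)\Phi_j(x')$ and with $\Lambda=\Phi_j(x)\operatorname{diag}(z_j^0(x)-\bar z_j^0)$, using (4). This gives the first assertion of (b).

For $k'\ne k$, coordinate $k'$ of $J_{p,j}(x)v$ is the inner product of row $k'$ of $W_p^0$ with an independent vector. With probability tending to one, that vector has norm at most $CK\sqrt n$, and all these coordinates are at most $CK^2$ in magnitude. ∎

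We now select inputs on which one pair of units in each layer can be used to read off a signal.

**Lemma 4.** *With probability tending to one, Gaussian weights have spectral norms at most $3$, and there exist:*

- *a set $\mathcal X$ of regular inputs with Gaussian measure at least $n^{-2L}$;*
- *vectors $\pi_p=e_{k_p}-e_{k_p'}$ for $2\le p<L$, with $\pi_L=1$;*
- *for $1\le j<p\le L$, vectors $s_{p,j}$ with $\|s_{p,j}\|_\infty\le CK$ and $\|s_{p,j}\|_2\le C\sqrt n$, and $CK$-Lipschitz maps $a_{p,j}$ with Gaussian mean zero,*

*such that every $x\in\mathcal X$ satisfies the following.*

1. *For $2\le p<L$, coordinates $k_p$ and $k_p'$ of $z_p^0(x)$ are at least $1$ and differ by at most $C/n$.*
2. *Both $\pi_p^\top J_{p,j}(x)s_{p,j}$ and $\pi_p^\top J_{p,j}(x)a_{p,j}(x)$ are at least $c\sqrt n$, and $\|a_{p,j}(x)\|_2\le CK\sqrt n$.*
3. *$cn\le\langle b_q(x),h_q^0(x)\rangle\le Cn$ for $0\le q<L$.*

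*Proof.* Call unit $k$ of layer $p$ *good* if the following holds for every $j<p$ and both vectors $v$ in (3): coordinate $k$ of $J_{p,j}(x)v$ is at least $2c\sqrt n$, and its other coordinates have magnitude at most $c\sqrt n$. For small $c$, Lemma 3 shows that each unit is good with probability tending to one. This probability is the same for all units of a layer.

Hence, with probability tending to one, the output unit and all but $o(n)$ units of each layer $2\le p<L$ are good. A positive fraction of the units in each such layer have pre-activation in $[1,2]$. Two distinct good units therefore satisfy item 1. With probability tending to one, we also have that $x,x'$ are regular, item 3 holds, and $\|z_j^0(x)-\bar z_j^0\|_\infty\le K$ for all $j$.

By Markov's inequality, for all but a vanishing fraction of weights we can fix a regular $x'$ for which these events hold on a set of $x$ of measure at least $1/2$. There are at most $n^{2(L-2)}$ choices of the pairs of units, so one choice serves a set $\mathcal X$ of measure at least $n^{-2L}$.

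Define $s_{p,j}$ and $a_{p,j}$ by (3) with $k=k_p$, or with the output unit if $p=L$. The norm and Lipschitz bounds follow from $\|y_j(x')\|_2\le C$ and $\|y_j(x')\|_\infty\le K/\sqrt n$. ∎

We now prove Theorem 1.

*Proof.* Fix weights as in Lemma 4, with $n$ large. All estimates below are uniform in the radii.

**Parameters.** Let $Q=K^{10}$ and $P=\min\{\Gamma,n\}/Q^{2L}$. If $P<Q^L$, then $N=0$, so assume $P\ge Q^L$.

Take a set attaining $\Gamma$ and delete the layers with $g_j<Q^2$. The remaining layers $j_1<\dots<j_r$ satisfy $\prod_t(g_{j_t}/Q)\ge P\ge Q^L$. Thus $r\ge1$, and we can choose $\gamma_t\in[Q,g_{j_t}/Q]$ with product $P$.

Put $p_t=j_{t+1}-1$ for $t<r$, and $p_r=L$. Non-adjacency gives $j_t<p_t$. Define

$$M=\lfloor(P/Q)^2\rfloor,\qquad R_t=K^2\gamma_1\cdots\gamma_t/P.$$

Then $R_r=K^2$, $R_t\le R_{t+1}/Q$ and $R_1\ge Q/n$.

**Inputs.** Draw $x_1,\dots,x_M$ independently from the Gaussian measure conditioned on $\mathcal X$. Write $a_i=a_{p_1,j_1}(x_i)$, $b_i=b_{j_1-1}(x_i)$ and $\eta_i=h^0_{j_1-1}(x_i)$. For a fixed unit vector $w$, Gaussian concentration gives

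$$|\langle w,a_i\rangle|\le K^2,\qquad|\langle w,b_i\rangle|\le K, \tag{5}$$

except with probability $4n^{2L}e^{-cK^2}$.

By a union bound, we can fix a sample for which (5) holds for every $i$ and every $w$ of the following kinds: a coordinate vector, the direction of $\eta_{i'}$, or the direction of a row of $J_{q,j_1}(x_{i'})$, where $i'\ne i$. These vectors are independent of $x_i$. Note that $\|\eta_i\|_2\le K\sqrt n$ by (R1).

**Weights.** Given $\sigma\in\{\pm1\}^M$, set

$$U_{j_1}=\frac{R_1}{n^{3/2}}\sum_i\sigma_ia_ib_i^\top,\qquad U_{j_t}=\frac{\gamma_t}{\sqrt n}\,s_{p_t,j_t}\pi_{p_{t-1}}^\top\quad(2\le t\le r),$$

and leave the other layers unchanged. For $t\ge2$ we have $\|U_{j_t}\|_\infty\le CK\gamma_t/\sqrt n\le D_{j_t}$.

On input $x_i$, write $U_{j_1}\eta_i=\zeta_{j_1}+\xi_{j_1}$, where $\zeta_{j_1}$ is the contribution of term $i$ and $\xi_{j_1}$ is that of all other terms. By (5), Hoeffding's inequality and a union bound, more than half of all $\sigma$ satisfy

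$$\|U_{j_1}\|_\infty\le K^4R_1\sqrt{M/n},\qquad\|J_{q,j_1}(x_i)\xi_{j_1}\|_\infty\le\tau:=CK^5R_1\sqrt M/n$$

for all $i$ and all $q\ge j_1$. Fix such a $\sigma$.

Since $R_1\sqrt M\le K^2\gamma_1/Q$, the first inequality gives $\|U_{j_1}\|_\infty\le D_{j_1}$, so the network lies in $\mathcal H$. The same estimate and $\gamma_1\le\sqrt n/Q$ give $\sqrt n\,\tau\le1$. Finally, $\sqrt M\le n/Q$ gives $\tau\le CK^{-5}R_1$.

**Margins.** Fix $x_i$, and put $\zeta_{j_t}=U_{j_t}h_{j_t-1}$ for $t\ge2$. We show by induction on $t$ that

$$\|\zeta_{j_t}\|_2\le CKR_t,\qquad\sigma_i\pi_{p_t}^\top J_{p_t,j_t}\zeta_{j_t}\ge cR_t. \tag{6}$$

For $t=1$, this follows from items 2 and 3 of Lemma 4.

Suppose that (6) holds up to $t$, and apply Lemma 1 at layer $p_t$ with $R=CKR_t$. Its error is $o(R_t)$, because $K^2\sqrt n\tau^2\le CK^{-3}R_1$ and $Q/n\le R_t\le K^2$. The interference term has size $\tau=o(R_t)$. Each earlier $\zeta$ contributes at most $CKR_t/Q=o(R_t)$. Therefore

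$$\|z_{p_t}-z_{p_t}^0-J_{p_t,j_t}\zeta_{j_t}\|_\infty=o(R_t). \tag{7}$$

If $t<r$, then $CKR_t=o(1)$. By item 1 and (7), both units selected by $\pi_{p_t}$ keep positive pre-activations. Their pre-trained difference is $O(1/n)=o(R_t)$, and the slopes of $\varphi$ on $(0,\infty)$ lie in $[1/2,\lambda]$. Hence

$$cR_t\le\sigma_i\pi_{p_t}^\top h_{p_t}\le CKR_t.$$

Substituting this into $\zeta_{j_{t+1}}=\gamma_{t+1}n^{-1/2}(\pi_{p_t}^\top h_{p_t})\,s_{p_{t+1},j_{t+1}}$ and using item 2 gives (6) for $t+1$.

At $t=r$, equations (6) and (7) and (R1) give $\sigma_if(x_i)\ge cK^2-K\ge1$.

**Shattering.** More than $2^{M-1}$ sign patterns are thus realised with unit margin. By the Sauer–Shelah lemma, they shatter at least $M/2\ge N$ of the inputs.

For the last assertions, choose one unit-margin network for each pattern on $N$ shattered inputs. On these inputs, its ramp loss $\min\{1,(1-yf(x))_+\}$ equals its zero-one loss. The agnostic VC lower bound states that, on $N$ shattered points, every algorithm has expected excess error at least $c\min\{1,\sqrt{N/m}\}$ under some distribution (Anthony and Bartlett, 1999, Chapter 5). This gives the claim about algorithms. Empirical risk minimisation over the chosen networks has expected excess error at most $\mathbb E\,G$, which gives the claim about $G$. ∎

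## B Proof of Theorem 2

With probability at least $1-\delta$, we have $G\le2\hat{\mathcal R}+3\sqrt{\log(2/\delta)/2m}$, where $\hat{\mathcal R}$ is the empirical Rademacher complexity of the loss class (Mohri et al., 2018, Theorem 3.3). We therefore fix a sample and bound $\hat{\mathcal R}$.

Let $\Gamma_q$ and $\Gamma'_q$ be defined like $\Gamma$, using only the hidden layers numbered at most $q$ and at least $q$, respectively. Both equal $1$ when there are no such layers. For $1\le j<L$,

$$g_j\Gamma_{j-2}\le\Gamma_j,\qquad g_j\Gamma'_{j+2}\le\Gamma'_j,\qquad\Gamma_{j-2}\,g_j\,\Gamma'_{j+2}\le\Gamma.$$

We begin by bounding the fine-tuned activations. This lemma does not use smoothness.

**Lemma 5.** *Every network in $\mathcal H$ satisfies $\|h_q\|_\infty\le CA\Gamma_{q-1}$ for $0\le q<L$, and $\|U_qh_{q-1}\|_2\le CA\Gamma_q$ for $1\le q<L$.*

*Proof.* Put $E_q=\|h_q-h_q^0\|_2$ and $A_q=\|h_q\|_\infty$. We have $\|U_qh_{q-1}\|_\infty\le A_{q-1}$ and $\|U_qh_{q-1}\|_2\le g_qA_{q-1}$. Since $z_q-z_q^0=W_q^0(h_{q-1}-h_{q-1}^0)+U_qh_{q-1}$,

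$$E_q\le\lambda(SE_{q-1}+g_qA_{q-1}),\qquad A_q\le A+\lambda(SE_{q-1}+A_{q-1}).$$

Induction gives $E_q\le CA\Gamma_q$ and $A_q\le CA\Gamma_{q-1}$. ∎

**Definition.** A *table* assigns a vector $z(i)$ to each of the $m$ examples. A *sketch of $z$ with precision $\omega$* is a random table $\hat z$ such that $\mathbb E\hat z=z$ and, for all vectors $a$ and all $i$,

$$\operatorname{Var}\langle a,\hat z(i)\rangle\le\|a\|_{\omega}^2:=\sum_ka_k^2/\omega_k.$$

A *dictionary* is a finite set of tables that does not depend on the fine-tuned weights. The precision may depend on them.

The next lemma is a weighted version of the activation step of Daniely and Granot (2019).

**Lemma 6.** *For each dictionary $\mathcal D$ and each $M\ge64\lambda^2$, there is a dictionary $\mathcal D'$ with $\log|\mathcal D'|\le C\log(2nmM)(1+\log|\mathcal D|)$ and the following property. If $z$ has a sketch in $\mathcal D$ with precision $\omega$, where $64\lambda^2\le\omega_k\le M$ for all $k$, then $\varphi(z)$ has a sketch in $\mathcal D'$ with precision $\omega/(10\lambda^2)$.*

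*Proof.* Let $\varepsilon=1/(4\lambda)$. By Chebyshev's inequality, each entry of $\hat z$ is within $\varepsilon$ of its mean with probability at least $3/4$. Hence some entrywise median $\tilde z$ of $O(\log(2nm))$ elements of $\mathcal D$ is within $\varepsilon$ of $z$ in every entry. Fix it.

Let $X_1,\dots,X_T$ be independent copies of $\hat z-\tilde z$. Their entries have second moments at most $2\varepsilon^2$. Put

$$\hat h=\varphi(\tilde z)+\sum_{d=1}^T\frac{\varphi^{(d)}(\tilde z)}{d!}\odot X_1\odot\dots\odot X_d.$$

The Efron–Stein inequality gives $\operatorname{Var}\langle a,(X_1\odot\dots\odot X_d)(i)\rangle\le d(2\varepsilon^2)^{d-1}\|a\|_\omega^2$. The standard deviation of $\langle a,\hat h(i)\rangle$ is therefore at most

$$\lambda\sum_{d\ge1}\sqrt d\,(\sqrt2/4)^{d-1}\|a\|_\omega\le3\lambda\|a\|_\omega.$$

By Taylor's theorem, every entry of the bias $\beta=\varphi(z)-\mathbb E\hat h$ has magnitude at most $4^{-T}$. Choose $T=O(\log(2nmM))$ so that $nm4^{-T}\le M^{-1/2}$.

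To remove the bias, add an independent table with at most one non-zero entry. It equals $M^{-1/2}\operatorname{sign}\beta_{ik}$ at position $(i,k)$ with probability $M^{1/2}|\beta_{ik}|$. This adds variance at most $\|a\|_2^2/M\le\|a\|_\omega^2$.

The result is specified by $O(\log(2nmM))$ elements of $\mathcal D$ and one of $2nm+1$ corrections. ∎

The linear step asks for extra precision at the units that the fine-tuned weights use heavily. We write $|U|$ for the matrix of absolute values.

**Lemma 7.** *Let $\|W^0\|_2\le S$ and $\|U\|_\infty\le D$. Let $\omega$ have positive integer entries with $\|\omega\|_1\le\Omega$. Suppose that the entries of $h$ are bounded by $A'\ge1$, and that $h$ has a sketch in $\mathcal D$ with precision*

$$\omega'\ge8\big(S^2\|\omega\|_\infty\mathbf 1+D|U|^\top\omega\big).$$

*Then $(W^0+U)h$ has a sketch with precision $\omega$ in a dictionary of log-size at most $\log|\mathcal D|+C(1+D^2\Omega A'^2)\log(2n\Omega)$.*

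*Proof.* If $D>0$, consider the random matrix that equals $\operatorname{sign}(U_{kk'})(D\Omega/\omega_k)e_ke_{k'}^\top$ with probability $\omega_k|U_{kk'}|/(D\Omega)$, and is zero otherwise. It has mean $U$. Its values lie in a set of at most $2n^2\Omega+1$ matrices that does not depend on $U$ or $\omega$.

Let $\hat U$ be the average of $T=\lceil4D^2\Omega A'^2\rceil$ independent copies, with $\hat U=0$ if $D=0$. Our sketch is $(W^0+\hat U)\hat h$, with $\hat U$ independent of $\hat h$. It is unbiased and lies in a dictionary of the stated size.

We split its variance by conditioning on $\hat h$. Entries of $\hat h$ have second moments at most $2A'^2$, so sampling $\hat U$ contributes at most $2D^2\Omega A'^2\|a\|_\omega^2/T\le\frac12\|a\|_\omega^2$.

The remaining contribution is at most $2\|W^{0\top}a\|_{\omega'}^2+2\|U^\top a\|_{\omega'}^2$. The first term is at most $\|a\|_2^2/(4\|\omega\|_\infty)\le\frac14\|a\|_\omega^2$. For the second, Cauchy–Schwarz gives

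$$(U^\top a)_{k'}^2\le(|U|^\top\omega)_{k'}\sum_k|U_{kk'}|\,a_k^2/\omega_k.$$

Dividing by $\omega'_{k'}$ and summing over $k'$ bounds the second term by $\frac14\|a\|_\omega^2$. ∎

We now prove Theorem 2.

*Proof.* For a network in $\mathcal H$, define precisions from the output downwards by $\omega_L=\lceil64\lambda^2\rceil$ and

$$\omega_{j-1}=\Big\lceil80\lambda^2\big(S^2\|\omega_j\|_\infty\mathbf 1+D_j|U_j|^\top\omega_j\big)\Big\rceil.$$

Since $\||U_j|^\top\omega_j\|_1\le D_j\|\omega_j\|_1$ and $D_j\le1$,

$$\|\omega_{j-1}\|_\infty\le C\big(\|\omega_j\|_\infty+D_j^2\|\omega_j\|_1\big),\qquad\|\omega_{j-1}\|_1\le Cn\|\omega_j\|_\infty.$$

Downward induction gives, for $1\le j<L$,

$$\|\omega_j\|_\infty\le C(\Gamma'_{j+1})^2,\qquad\|\omega_j\|_1\le\Omega_j:=Cn(\Gamma'_{j+2})^2.$$

The exact input table is a sketch with any precision. Starting from it, apply Lemmas 7 and 6 alternately to sketch each $z_j$ with precision $\omega_j$. By Lemma 5, the quantity $D^2\Omega A'^2$ at a hidden layer $j$ is at most

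$$CA^2\,\Gamma_{j-2}^2\,g_j^2\,(\Gamma'_{j+2})^2\le CA^2\Gamma^2.$$

At the output layer it is at most $CA^2\Gamma_{L-2}^2$. All precisions are polynomial in $n$. Thus every $f\in\mathcal H$ has an unbiased sketch of variance at most one in a common dictionary $\mathcal D$, with

$$\log|\mathcal D|\le CA^2\Gamma^2\log^L(2nm).$$

Averages of $\lceil\varepsilon^{-2}\rceil$ elements of $\mathcal D$ form an $\varepsilon$-cover of $\mathcal H$ in the empirical $L^2$ metric. Dudley's entropy integral for the $[0,1]$-valued loss class now gives

$$\hat{\mathcal R}\le C(1+\rho)A\Gamma\log^{L/2+1}(2nm)/\sqrt m.$$

For the other term of the minimum, note that $\|W_j\|_\infty\le S\sqrt n+1$. Changing every weight by at most $\varepsilon$ within the class therefore changes the output by at most $CAn^L\varepsilon$. So $\mathcal H$ has a uniform $m^{-1/2}$-cover of log-size $Cn^2\log(2nmA)$, and Massart's lemma completes the proof. ∎

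## C Proof of Theorem 3

*Proof.* Fix a sample of regular inputs. For independent uniform signs $\sigma_i$, define

$$t_q=\frac1m\mathbb E\sup_W\Big\|\sum_i\sigma_ih_q(x_i)\Big\|_\infty,\qquad r_p=\max_k\frac1m\mathbb E\sup_W\sum_i\sigma_iz_{p,k}(x_i).$$

Apply Lemma 1 with $\xi_q=0$ and $\zeta_q=U_qh_{q-1}$. By Lemma 5 with $A=K$, we may take $R=CK\Gamma_{p-1}$. Up to an error of $CK^4\Gamma_{p-1}^{4/3}n^{-1/6}$ in each coordinate,

$$z_p=z_p^0+U_ph_{p-1}+\sum_{q<p}J_{p,q}U_qh_{q-1}.$$

The first term contributes nothing to $r_p$, and the second contributes at most $t_{p-1}$. Each coordinate of $J_{p,q}U_qh_{q-1}$ is a sum of $n$ coordinates of $U_qh_{q-1}$. By (R2), the coefficients are bounded by $\lambda K/\sqrt n$, and they do not depend on the fine-tuned weights. Applying the contraction inequality to each summand gives

$$r_p\le t_{p-1}+\lambda K\sum_{q<p}g_qt_{q-1}+CK^4\Gamma_{p-1}^{4/3}n^{-1/6}.$$

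For $1\le p<L$, the quantity $t_p$ is the expected maximum of $2n$ suprema, one for each unit and sign. By contraction, each has mean at most $\lambda r_p$. By Lemma 5 and the bounded differences inequality, each is sub-Gaussian at scale $CK\Gamma_{p-1}/\sqrt m$. Hence

$$t_p\le\lambda r_p+CK^{3/2}\Gamma_{p-1}/\sqrt m,$$

and likewise $t_0\le CK^{3/2}/\sqrt m$.

Since $g_q\Gamma_{q-2}\le\Gamma_{p-1}$ for $q<p$, induction bounds both $r_p$ and $t_p$ by

$$CK^{p+4}\,\Gamma_{p-1}\big(m^{-1/2}+\Gamma^{1/3}n^{-1/6}\big).$$

Finally, $\hat{\mathcal R}\le\rho r_L$, and the generalisation inequality at the start of Appendix B applies. ∎

## D Comparison with Previous Bounds

Take Gaussian weights, regular inputs and a common radius with $g=D\sqrt n\ge1$. The table gives the sample size each result associates with a small constant gap over the whole MARS ball, omitting logarithms and constants.

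| Result | Sample size |
|---|---|
| Gouk et al. (2021), sufficient | $g^2n^{L-2}$ |
| Bartlett et al. (2017), sufficient | $n^2g^{2L-2}$ |
| Parameter counting, sufficient | $n^2$ |
| Daniely and Granot (2019), sufficient for smooth $\varphi$ and $g=O(1)$ | $n$ |
| Theorem 2, sufficient for smooth $\varphi$ | $\min\{g^{2\lfloor L/2\rfloor},n^2\}$ |
| Theorem 1, necessary for every rectifier | $\min\{g^{2\lfloor L/2\rfloor},n^2\}$ |

The second row uses the fact that the ball contains changes of spectral norm $g$ in every hidden layer, whose rows have Euclidean norms summing to $g\sqrt n$. The earlier bounds do not require regular inputs. On the whole cube, Theorem 2 gives $\min\{ng^{2\lfloor L/2\rfloor},n^2\}$, which recovers the fourth row when $g=O(1)$.

The first row agrees with the lower bound at $L=2$. Beyond that depth, it charges a factor of $n$ for each further layer, whereas the lower and upper bounds above show that the true charge is $nD^2$ for each further pair of layers.
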